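# How much can randomization speed up noise-free SPSA?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerencsér and Vágó conjectured that noise-free fixed gain SPSA has a smaller top Lyapunov exponent than the gradient method with the same gain. We determine how large this advantage can be for Bernoulli perturbations and positive definite quadratics in high dimension $p$. The gain is below $1/\|A\|$, where $A$ is the Hessian, and avoids a small exceptional set on which a step can be nearly singular. For fixed $\kappa_0>1$, the supremum of the ratio of the two exponents, over these gains and all Hessians of condition number at most $\kappa_0$, is
$$1+\frac{c_*(1-1/\kappa_0)+o(1)}{\sqrt p},\qquad c_*\approx0.418 .$$
The proof rests on an explicit formula for the exponent in terms of a spherical integral. For gains bounded by a fixed fraction of $2/\operatorname{tr}A$, the formula has relative error $O(\|A\|/\operatorname{tr}A)$ as this ratio tends to zero, whatever the condition number.

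*Keywords:* SPSA; random matrix products; Lyapunov exponents; lower bounds; spherical integrals.

## 1 Introduction

This paper concerns the limits of the almost sure convergence rate of simultaneous perturbation stochastic approximation (SPSA, [13]) with exact function values. Gerencsér and Vágó [6] showed that a small fixed gain gives geometric convergence. For quadratics the rate is the top Lyapunov exponent $\lambda$ of a random matrix product. They noted the lack of a closed form for $\lambda$. From simulations they conjectured that, under suitable conditions, $\lambda$ lies below the exponent $\lambda_0<0$ of the gradient method. We call $\lambda/\lambda_0$ the *speed-up*.

Much is now known about averaged errors. Nesterov and Spokoiny [10] bound the expected loss of two-point random search, and Song et al. [12] find its exact mean-square stability threshold. The closest result to ours is that of Paquette et al. [11], on stochastic gradient descent for random least squares problems. In the limit of infinite dimension they find a critical gain. Below it the rate is the deterministic one, and above it convergence is slower.

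These results cannot detect a speed-up greater than 1. By Jensen's inequality, no $L_q$-norm of the matrix product with $q\ge1$ decays faster than its deterministic counterpart. We shall also see that the advantage vanishes in the limit of infinite dimension.

Our main result is a lower bound on $\lambda$, with matching examples, which gives both the order $p^{-1/2}$ of the advantage and the best constant. It is sharp for quadratics of bounded condition number and non-exceptional gains. The examples use gains at relative distance of order $p^{-1/2}$ below the critical one.

To see an effect of this size we compute $\lambda$ to relative accuracy $O(1/p)$ in this class. Formulas for Lyapunov exponents are known for Gaussian matrices [8], where rotation invariance makes the increments of the log-norm independent, and for $2\times2$ matrices close to the identity [4]. Here the stationary law of the error direction is unknown. We follow the classical idea of approximately solving a Poisson equation on the space of directions (cf. [1]). Our solution is a contour integral of logarithms of complex quadratic forms.

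The resulting spherical integral is the partition function of the spherical model [2]. Its saddle-point representation by a weighted chi-square density is known from [9]. A crossover window in a different problem, noisy gradient descent at its stability edge, is studied in [7].

## 2 The problem formulation

Let $L(\theta)=\frac12\theta^TA\theta$ on $\mathbb R^p$, where $A$ is symmetric with eigenvalues $0<\alpha_1\le\dots\le\alpha_p$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_n$ for the Euclidean, operator, Frobenius and $L_n$-norms. Let $\Delta,\Delta_1,\Delta_2,\dots$ be independent and uniform on $\{-1,1\}^p$.

Central differences of $L$ are exact, so SPSA with gain $a$ is
$$\widehat\theta_k=A_k\widehat\theta_{k-1},\qquad A_k=I-a\Delta_k\Delta_k^TA .$$
Its top Lyapunov exponent is the almost sure limit
$$\lambda=\lim_k\frac1k\log\|A_k\cdots A_1\|.$$
This is also the exponent of $|\widehat\theta_k|$ for almost every initial value (cf. [6]). For $a<1/\alpha_p$ the gradient method has exponent $\lambda_0=\log(1-a\alpha_1)$. Put
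$$\kappa=\frac{\alpha_p}{\alpha_1},\qquad \rho=\frac{\operatorname{tr}A}{\alpha_p},\qquad t=1-\frac a2\operatorname{tr}A .$$
The effective rank $\rho$ lies between $p/\kappa$ and $p$.

**Condition 2.1** *We have $0<a<1/\alpha_p$, and the variable $\ell=\max(0,-\log|1-a\Delta^TA\Delta|)$ satisfies $\|\ell\|_2\le\rho$.*

*Remark:* A lower bound needs some condition of this kind. If $A=I$, $a=1/p$ and $p$ is a power of 2, then $p$ consecutive orthogonal perturbations give the zero matrix, and $\lambda=-\infty$.

The condition on $\ell$ excludes very few gains. For $y,a_0>0$, separating the cases $a_0y\le1/2$ and $a_0y>1/2$ gives
$$\int_0^{a_0}\max(1,|1-ay|^{-1/2})\,da\le9a_0 .$$
Convexity of $\cosh(\sqrt x/2)$ gives $\cosh(\|\ell\|_2/2)\le \mathrm Ee^{\ell/2}$. Hence $\|\ell\|_2>\rho$ on at most a fraction $18e^{-\rho/2}$ of any interval $(0,a_0)$.

Define
$$N(\tau)=\int_0^\infty x^{-1/2}e^{-(\tau-x)^2/2}dx,\qquad \Psi=-\frac{N'}{N},\qquad c_*=\sqrt2\max_\tau\Psi(\tau).$$
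In Section 5 we show that the maximum exists and is positive.

**Theorem 2.1** *(i) There are an absolute constant $C$ and numbers $c_p\to c_*$ such that, whenever Condition 2.1 holds and $t\rho\ge C$,*
$$\frac{\lambda}{\lambda_0}\le1+\frac{c_p(1-1/\kappa)}{\sqrt p}+\frac{C}{t\rho}. \tag{1}$$
*(ii) Fix $\kappa_0>1$. Let $S_p$ be the supremum of $\lambda/\lambda_0$ over all $A$ with $\kappa\le\kappa_0$ and all gains satisfying Condition 2.1. Then*
$$\lim_{p\to\infty}\sqrt p\,(S_p-1)=c_*(1-1/\kappa_0).$$

The matrices $\operatorname{diag}(1,\kappa_0,\dots,\kappa_0)$ are asymptotically extremal. They belong to a large family for which the advantage has order $p^{-1/2}$.

**Theorem 2.2** *Fix $1<\kappa_1\le\kappa_0$. For each $p$ let $A$ satisfy $\kappa_1\le\alpha_j/\alpha_1\le\kappa_0$ for $j\ge2$, and put*
$$m=\frac12\sum_{j\ge2}\frac{\alpha_j}{\alpha_j-\alpha_1},\qquad \varsigma^2=\frac12\sum_{j\ge2}\Big(\frac{\alpha_j}{\alpha_j-\alpha_1}\Big)^2 .$$
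*Let the gains satisfy Condition 2.1 and*
$$1/a=\tfrac12\operatorname{tr}A+\alpha_1(m+\tau\varsigma),$$
*where $\tau$ stays bounded as $p\to\infty$. Then*
$$\frac\lambda{\lambda_0}=1+\frac{\Psi(\tau)+o(1)}{\varsigma}.$$

The value $\tau=0$ corresponds to the critical gain of [11]. Both theorems follow from a formula that needs no spectral gap and no bound on $\kappa$. Let $B=aA$, let $dn$ be the uniform measure on the unit sphere, and put
$$F(x)=x^{p/2-1}\int_{|n|=1}\exp(x\,n^TB^{-1}n)\,dn,\qquad \Lambda=\frac{F(t)}{F'(t)} .$$

**Theorem 2.3** *There is an absolute constant $C$ such that, whenever Condition 2.1 holds and $t\rho\ge C$,*
$$|\lambda+\Lambda|\le\frac{C}{t\rho}\,\Lambda .$$

*Remark:* For $A=I$ we get $\Lambda=at/(1-a)$. If $ap\in(0,2)$ is fixed and Condition 2.1 holds, the speed-up tends to $1-ap/2$. Thus in high dimension randomization can lose a constant factor, while at bounded condition number it can gain only a factor $1+O(p^{-1/2})$.

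## 3 The stationary estimates

In Sections 3 and 4 we work under the assumptions of Theorem 2.3. The constants $C,c>0$ and those in $O(\cdot)$ are absolute. Since $p\ge\rho\ge t\rho$, all three numbers may be assumed large. We use two published results.

* A real polynomial $f(\Delta)$ of degree $j$ satisfies $\|f\|_n\le(n-1)^{j/2}\|f\|_2$ for $n\ge2$ (Bonami [3]).
* For i.i.d. invertible matrices with finitely many values, the induced chain on projective space has a stationary law $\mu$ with $\lambda=\int\mathrm E\log(|A_1\theta|/|\theta|)\,d\mu$ (Furstenberg and Kifer [5]).

The second result applies because $\det A_1=1-a\Delta_1^TA\Delta_1\ne0$ by Condition 2.1. By stationarity, it remains true with any other norm.

We first choose a norm adapted to the problem. Put
$$h=a\alpha_1,\qquad\beta=\|B\|,\qquad\omega=\operatorname{tr}B=\beta\rho=2-2t .$$
There is a unique $z\in(0,h)$ for which $W=(z^{-1}I-B^{-1})^{-1}$ has trace $2t$. (This is the analogue of the Malthusian equation of [11].) Set
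$$Q=B+W=B^2(B-zI)^{-1},\qquad q=\|W\|,\qquad\sigma=\|W\|_F .$$
Then
$$BW=zQ,\qquad W(B-zI)=zB,\qquad \operatorname{tr}Q=2. \tag{2}$$
Moreover $q\le\sigma\le2$, $z\le\omega/p$ and $\|Q\|_F^2\le4\beta+2\sigma^2$. Since $W\succeq zI$, we have $\sigma\ge z\sqrt p$.

Represent a direction by a vector with $\theta^TQ\theta=1$, and write
$$g=B\theta,\qquad \xi=\Delta^Tg,\qquad\theta'=\theta-\xi\Delta,$$
$$r=|g|^2,\qquad d=\sum_iQ_{ii}g_i^2,\qquad \varepsilon=(\beta+\sigma^2)r+d+z^2 .$$
Coordinates always refer to the standard basis. The symbol $\mathrm E$ averages over $\Delta$, while $\langle\cdot\rangle$ averages over $\Delta$ and an independent $\theta\sim\mu$.

We have $r\le\beta$. Since $B^2Q=B^3+zB^2+z^2Q$, also
$$g^TQg\le2\beta r+z^2. \tag{3}$$
Thus $r^2$, $r\|Q\|_F^2$ and $g^TQg$ are all $O(\varepsilon)$. The quantity $\varepsilon$ will bound every error in Section 4, and our present task is to estimate $\langle\varepsilon\rangle$.

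For a symmetric matrix $X$ and a vector $y$, real or complex, direct expansion gives
$$\mathrm E\,\xi^2\Delta^TX\Delta=r\operatorname{tr}X+2g^TXg-2\sum_iX_{ii}g_i^2, \tag{4}$$
$$\mathrm E\,\xi^3\Delta^Ty=3r\,g^Ty-2\sum_ig_i^3y_i,\qquad \|\Delta^TX\Delta-\operatorname{tr}X\|_2\le\sqrt2\|X\|_F. \tag{5}$$
Write
$$\delta_X=\theta'^TX\theta'-\theta^TX\theta=-2\xi\Delta^TX\theta+\xi^2\Delta^TX\Delta,$$
and let $\delta=\delta_Q$. Then $2\lambda=\langle\log(1+\delta)\rangle$. By (2) and (4),
$$\mathrm E\delta=-2z-2d+2g^TQg. \tag{6}$$

Let $R=\xi^2\Delta^TQ\Delta$. Bonami's inequality gives $\|R\|_n\le C_nr$. Hence the event $\mathcal G=\{R\le1/25\}$ satisfies $P(\mathcal G^c)\le C_nr^n$ for every $n$. Always $|\delta|\le2\sqrt R+R$, so $|\delta|\le1/2$ on $\mathcal G$.

**Lemma 3.1** *Let $X$ be complex symmetric with $\|Q^{-1/2}XQ^{-1/2}\|\le2$. Then $\|\delta_X\|_n\le C_n\sqrt{r\|Q\|}$, and*
$$\mathrm E\delta_X=-2g^TX\theta+r\operatorname{tr}X+O(\varepsilon),$$
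$$\mathrm E\delta_X^2=4r\,\theta^TX^2\theta+O(\varepsilon),\qquad \mathrm E|\delta_X|^3=O(\varepsilon).$$

*Proof.* Put $y=X\theta$. For real $x$ we have $|x^Ty|^2\le4x^TQx$ and $|x^TXx|\le2x^TQx$. Also $\|X\|_F\le2\|Q\|_F$.

The norm bound follows from Bonami's inequality and $r\le\|Q\|$. It implies the third-moment bound, because
$$r^{3/2}\|Q\|_F\le r^2+r\|Q\|_F^2=O(\varepsilon).$$
The formula for the mean follows from (4).

Now expand $\delta_X^2$. By (4) with the matrix $yy^T$, we have $\mathrm E\xi^2(\Delta^Ty)^2=r\,y^Ty+O(\varepsilon)$. The square of $\xi^2\Delta^TX\Delta$ contributes $O(r^2)$. In the mixed term, replacing $\Delta^TX\Delta$ by the bounded number $\operatorname{tr}X$ costs $O(r^{3/2}\|Q\|_F)$. Finally $|g_iy_i|\le2\sqrt d$, so (5) gives $\mathrm E\xi^3\Delta^Ty=O(r\sqrt\varepsilon)=O(\varepsilon)$. ∎

The next two lemmas rest on one identity. For a real matrix $0\preceq X\preceq Q$ put
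$$y=X^{1/2}\theta,\qquad\eta=-\xi X^{1/2}\Delta,\qquad\gamma=\eta-\delta y .$$
The ratio of the quadratic forms of $X$ and $Q$ is $\phi=|y|^2$ before the step and $\phi'=|y+\eta|^2/(1+\delta)$ after it. Both lie in $[0,1]$, and they have the same law when $\theta\sim\mu$. Since $y+\eta=(1+\delta)y+\gamma$,
$$\phi'-\phi=\phi\delta+2y^T\gamma+\frac{|\gamma|^2}{1+\delta}. \tag{7}$$
Let $T=\mathrm E\big[|\gamma|^2/(1+\delta)\big]$. Using (6) we obtain
$$\mathrm E(\phi'-\phi)=-2\theta^TX(B-zI)\theta+2\phi\,(d-g^TQg)+T. \tag{8}$$
By (7), both $|\gamma|^2$ and $|\gamma|^2/(1+\delta)$ are at most $C(1+R)^2$. The event $\mathcal G^c$ therefore contributes $O(r^2)$ to their means, and
$$T\le2\mathrm E|\gamma|^2+Cr^2,\qquad \mathrm E|\gamma|^2\le2T+Cr^2. \tag{9}$$

**Lemma 3.2** $\langle d\rangle\le C(\beta+\sigma^2)\langle r\rangle$.

*Proof.* Let $D=\operatorname{diag}(Q_{ii})$ and take
$$X=\int_0^\infty e^{-u(B-zI)}BDB\,e^{-u(B-zI)}du .$$
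Then
$$0\preceq X\preceq\tfrac12\|Q\|Q\preceq Q,\qquad \operatorname{tr}X=\tfrac12\operatorname{tr}(DQ)\le\tfrac12\|Q\|_F^2,$$
and $2\theta^TX(B-zI)\theta=d$. Averaging (8) gives $\langle d\rangle\le\langle2\phi d+T\rangle$.

Here $2\phi d\le\|Q\|^2r$. By (4) and Lemma 3.1,
$$\mathrm E|\gamma|^2\le2\mathrm E|\eta|^2+2\phi\,\mathrm E\delta^2\le C\|Q\|_F^2\,r .$$
The claim now follows from (9). ∎

**Lemma 3.3** $\sigma^2\langle r\rangle\le C(z/p+\beta\langle r\rangle)$.

*Proof. Step 1: a common estimate.* Take $X=W^2/q$ and put $\varepsilon_0=z^2/q+\beta r$. By (2), $X(B-zI)=z^2Q/q$. Thus (3) and (8) give
$$\mathrm E(\phi'-\phi)\ge T-C\varepsilon_0 .$$
Stationarity yields $\langle T\rangle\le C\langle\varepsilon_0\rangle$, and also
$$\langle(\phi'-\phi)^2\rangle=-2\langle\phi(\phi'-\phi)\rangle\le C\langle\varepsilon_0\rangle .$$
On $\mathcal G$ we have $|\gamma|\le1$, so (7) gives $\phi|\delta|\le|\phi'-\phi|+4|\gamma|$. The complement again contributes $O(r^2)$. Consequently
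$$\langle|\gamma|^2+\phi^2\delta^2\rangle\le C\langle\varepsilon_0\rangle. \tag{10}$$

*Step 2: small $q$.* By (4), $\mathrm E|\eta|^2\ge r\sigma^2/q-2d$. For any $b\in(0,1)$,
$$|\eta|^2\le2|\gamma|^2+2(b+\phi^2/b)\delta^2 .$$
Also $\mathrm E\delta^2\le C(q+\beta)r$ and $q\le\sigma^2/q$. Choose $b$ to be a small absolute constant and absorb the term $Cbqr$. Then (10) and Lemma 3.2 give
$$\sigma^2\langle r\rangle\le Cq\langle\varepsilon_0+d\rangle\le C(z^2+\beta\langle r\rangle)+C_1q\sigma^2\langle r\rangle .$$
Since $z\le2/p$, this proves the lemma when $q\le q_0:=1/(2C_1)$.

*Step 3: large $q$, most coordinates.* From now on $q>q_0$. A product of two Bernoulli linear forms can vanish identically, so we need a non-degeneracy estimate.

For a unit vector $u$ let
$$\Sigma=\mathrm E(\Delta^Tu)^2\Delta\Delta^T=I+2uu^T-2\operatorname{diag}(u_i^2).$$
Since $0\preceq\Sigma\preceq3I$, we have $|\Sigma g|^2\le3g^T\Sigma g$. Jensen's inequality gives $(u^Tg)^2\le g^T\Sigma g$. The identity $(1-2u_i^2)g_i=(\Sigma g)_i-2u_iu^Tg$ therefore implies
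$$\sum_{i:\,|u_i|\le1/2}g_i^2\le64\,\mathrm E\xi^2(\Delta^Tu)^2. \tag{11}$$

Let $v$ be a unit vector with $Wv=qv$. The set $J=\{i:|v_i|\le1/4\}$ omits at most 16 indices. Put $r_J=\sum_{i\in J}g_i^2$. We have
$$v^T\gamma=-\sqrt q\,(\xi\Delta^Tu+R\,v^T\theta),\qquad u=v-2(v^T\theta)Q\theta,$$
and $|u-v|^2\le8\phi/q_0$.

If $\phi\le q_0/512$, then $|u|\ge7/8$ and $|u_i|\le|u|/2$ on $J$. Applying (11) to $u/|u|$ gives $r_J\le C(\mathrm E|\gamma|^2+r^2)$. If $\phi>q_0/512$, applying (11) to $v$ gives
$$r_J\le C\,\mathrm E|\eta|^2\le C\,\mathrm E(|\gamma|^2+\phi^2\delta^2).$$
By (10), the two cases together yield
$$\langle r_J\rangle\le C(z^2+\beta\langle r\rangle). \tag{12}$$

*Step 4: large $q$, all coordinates.* For $j\ge0$ consider the spectral subspace of $B$ belonging to $(2^{-j-1}\beta,2^{-j}\beta]$. Let $\Pi_j$ be the orthogonal projection onto those vectors $x$ in it for which both $x$ and $B^{-1}x$ vanish outside $J$. These are at most 32 linear constraints. We now apply (8) to the new matrix
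$$X=\sum_j2^{-j-1}\beta\,\Pi_j .$$
It satisfies $0\preceq X\preceq B$, $\|B^{-1}X\|\le1$ and $\operatorname{tr}X\ge\omega/2-32\beta$.

The rows and columns of $B^{-1}X$ vanish outside $J$. Hence $\theta^TXB\theta=g^TB^{-1}Xg\le r_J$. Equations (3), (8), (9) and (12) now give
$$\langle|\gamma|^2\rangle\le C(z^2+\beta\langle r\rangle).$$
For a lower bound, choose a unit vector $n$ of which $y$ is a multiple. Then $|\gamma|^2\ge|\eta|^2-(n^T\eta)^2$, and (4) gives
$$\mathrm E|\gamma|^2\ge(\operatorname{tr}X-5\beta)r .$$
As $\omega/\beta=\rho$ is large, we conclude that $\langle r\rangle\le Cz^2/\omega\le Cz/p$. ∎

Finally, $\beta\le2/\rho\le t/2$, so (4) gives $\mathrm E\delta_B\le-2(t-\beta)r\le-tr$. Since $\theta^TB\theta\le1$,
$$2\lambda=\Big\langle\log\Big(1+\frac{\delta_B}{\theta^TB\theta}\Big)\Big\rangle\le-t\langle r\rangle .$$
Together with Lemmas 3.2 and 3.3, this proves
$$\langle\varepsilon\rangle\le C\,\frac{z+|\lambda|}{t\rho}. \tag{13}$$

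## 4 The proof of the formula

Let $w_j$ be the eigenvalues of $W$, and define, with principal branches,
$$\Phi(\zeta)=e^{t\zeta}\prod_j(1+\zeta w_j)^{-1/2}.$$
Let $\mathcal C$ consist of the rays $\arg\zeta=\pm2\pi/3$, oriented upwards. Put
$$K=1+\sigma|\zeta|,\qquad I_j=\frac1{2\pi i}\int_{\mathcal C}\zeta^j\Phi(\zeta)\,d\zeta\quad(j=0,1).$$
The next lemma needs only $t>0$ and $p\ge5$.

**Lemma 4.1** *On $\mathcal C$ we have $|\Phi|\le Ce^{-K/8}$. Moreover,*
$$I_0\ge\frac c\sigma,\qquad \Big|\frac{I_1}{I_0}\Big|\le\frac C\sigma,\qquad\frac1\Lambda=\frac1z+\frac{I_1}{I_0}.$$

*Proof.* Since $t=\frac12\sum w_j$, on $\mathcal C$ we have
$$\log|\Phi|=-\tfrac14\sum_j\chi(|\zeta|w_j),\qquad\chi(x)=x+\log(1-x+x^2).$$
Here $\chi'(x)\ge\min(x,1)$, so $\chi(x)\ge x^2/(2+2x)$. The sum is therefore at least $(K-1)^2/(2K)$. This proves the bound on $\Phi$, and hence $|I_1|\le C/\sigma^2$.

Let $f$ be the density of $U=\frac12\sum w_jZ_j^2$, with independent standard normal $Z_j$. Its Laplace transform is $e^{-t\zeta}\Phi(\zeta)$. Invert it along the imaginary axis and deform the axis to $\mathcal C$. This is allowed because $\Phi$ decays like $|\zeta|^{-p/2}$ or faster between the two contours. We get $I_0=f(t)$ and $I_1=f'(t)$. In polar coordinates $f(x)$ is a constant multiple of $e^{-x/z}F(x)$, which gives the formula for $1/\Lambda$.

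It remains to bound $I_0$ from below. As $q/\sigma\to0$, we have $\Phi(\zeta/\sigma)\to e^{\zeta^2/4}$. Dominated convergence gives $\sigma I_0\to\pi^{-1/2}$. We may therefore assume $q\ge c\sigma$.

Write $U=\frac12qZ_1^2+U'$. The variable $U'$ has mean $t-q/2$ and variance at most $\sigma^2/2$. The inequalities of Cantelli and Chebyshev give $P(0<t-U'<C\sigma)\ge c'$. The density of $\frac12qZ_1^2$ is at least $c''/\sigma$ on $(0,C\sigma)$. Hence $f(t)\ge c'c''/\sigma$. ∎

*Proof of Theorem 2.3.* For $\zeta\in\mathcal C$ put
$$X_\zeta=Q(I+\zeta W)^{-1},\qquad W_\zeta=W(I+\zeta W)^{-1},\qquad V_\zeta(x)=x^TX_\zeta x .$$
We have $\sqrt3/2\le|1+\zeta w_j|\le K$, so Lemma 3.1 applies to $X_\zeta$.

For real $x\neq0$, the ratio $V_\zeta(x)/x^TQx$ is a convex combination of the numbers $(1+\zeta w_j)^{-1}$. On the upper ray their arguments lie in $[-2\pi/3,0]$. Consequently
$$\operatorname{Re}\big(e^{i\pi/3}V_\zeta(x)\big)\ge\frac{x^TQx}{2K},\qquad |V_\zeta(x)|\le2x^TQx. \tag{14}$$
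The conjugate statement holds on the lower ray. With the principal logarithm, $\log V_\zeta(x)-\log x^TQx$ is thus a continuous function of the direction of $x$. By stationarity, the increment
$$D_\zeta=\log V_\zeta(\theta')-\log V_\zeta(\theta)$$
satisfies
$$\langle D_\zeta\rangle=2\lambda\qquad\text{for every }\zeta\in\mathcal C. \tag{15}$$

Write $X=X_\zeta$ and $V=V_\zeta(\theta)$. We claim that
$$\mathrm ED_\zeta=\frac{\mathrm E\delta_X}{V}-\frac{\mathrm E\delta_X^2}{2V^2}+O(K^3\varepsilon). \tag{16}$$
On $\mathcal G$, by (14), the segment from $V$ to $V_\zeta(\theta')$ lies in a half-plane that avoids the branch cut and has distance $1/(4K)$ from zero. The Taylor remainder there is $O(K^3|\delta_X|^3)$, which Lemma 3.1 controls.

To treat $\mathcal G^c$, invert the step:
$$\theta=\theta'+\frac{\Delta\Delta^TB\theta'}{1-\Delta^TB\Delta}.$$
Since $B\preceq Q$, the matrix $\Delta\Delta^TB$ has operator norm at most $\Delta^TQ\Delta$ in the norm defined by $Q$. Therefore
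$$|\log(1+\delta)|\le2\Delta^TQ\Delta+2\ell .$$
By (14) and Condition 2.1, both $D_\zeta$ and its Taylor polynomial have $L_2$-norm $O(K^2\rho)$. As $P(\mathcal G^c)\le Cr^6$, their contribution on $\mathcal G^c$ is $O(K^2\rho r^3)$. Since $\rho r\le2$, this is $O(K^2\varepsilon)$, and (16) follows.

From (2) and the definitions we have
$$(1+z\zeta)X=B+W_\zeta,\qquad(1+z\zeta)BX=B^2+zX,$$
$$\partial_\zeta X=-XW_\zeta,\qquad \operatorname{tr}(B+W_\zeta)=2-2\Phi'/\Phi .$$
Also $|1+z\zeta|\le K$ and $r\,g^TX\theta=O(\varepsilon)$. Lemma 3.1 now gives
$$(1+z\zeta)\,\mathrm E\delta_X=-2zV-2r\,\Phi'/\Phi+O(K\varepsilon),$$
$$(1+z\zeta)\,\mathrm E\delta_X^2=-4r\,\partial_\zeta V+O(K\varepsilon).$$
Substituting in (16), we arrive at the key identity
$$(1+z\zeta)\,\Phi\,\mathrm ED_\zeta=-2z\Phi-2r\,\partial_\zeta\Big(\frac\Phi V\Big)+O(K^4|\Phi|\varepsilon). \tag{17}$$

Apart from the error, the only term on the right that depends on $\theta$ is a total derivative. Its integral over $\mathcal C$ vanishes, because $|\Phi/V|\le CKe^{-K/8}$. Integrate (17) over $\mathcal C$, average over $\mu$ and use (15). The result is
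$$\lambda(I_0+zI_1)=-zI_0+O(\langle\varepsilon\rangle/\sigma).$$

By Lemma 4.1, $|zI_1/I_0|\le Cz/\sigma\le C/\sqrt p\le1/2$. Hence $|\lambda+\Lambda|\le C\langle\varepsilon\rangle$ and $z\le2\Lambda$. Now (13) gives
$$|\lambda+\Lambda|\le C\,\frac{\Lambda+|\lambda|}{t\rho}.$$
For large $t\rho$ the theorem follows. ∎

## 5 The extremal case

Let $H(u)=e^{-u}F(hu)$ for $u>0$, and extend it by zero. This function does not depend on the gain, and
$$\frac h\Lambda=1+\frac{H'(u)}{H(u)}\qquad\text{at}\quad u=\frac th=\frac{1/a-\frac12\operatorname{tr}A}{\alpha_1}. \tag{18}$$
Put $\nu_j=1-\alpha_1/\alpha_j$ and $k_\nu(u)=u^{-1/2}e^{-\nu u}\mathbf 1_{u>0}$. In polar coordinates the Laplace transform of $H$ is a Gaussian integral, proportional to $\prod_j(\zeta+\nu_j)^{-1/2}$. Thus, up to a positive factor,
$$H=k_0*k_{\nu_2}*\dots*k_{\nu_p}. \tag{19}$$

*Proof of Theorem 2.2.* The convolution of the last $p-1$ factors is proportional to the density of $\frac12\sum_{j\ge2}Z_j^2/\nu_j$. This variable has mean $m$ and variance $\varsigma^2$. If $f_p$ is its standardized density, then $H(m+\tau\varsigma)$ is proportional to $(k_0*f_p)(\tau)$.

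The characteristic function of $f_p$ tends to $e^{-y^2/2}$. Its modulus is at most $(1+cy^2/p)^{-(p-1)/4}$, where now $c$ depends on $\kappa_1$. By Fourier inversion and dominated convergence, $f_p$ and $f_p'$ converge uniformly to the standard normal density and its derivative. By Scheffé's lemma, $f_p$ also converges in $L_1$.

Write $k_0$ as an integrable function plus a bounded smooth function with bounded derivative. It follows that $k_0*f_p$ and its derivative converge uniformly to $N/\sqrt{2\pi}$ and $N'/\sqrt{2\pi}$. Therefore
$$-\varsigma\,\frac{H'}{H}(m+\tau\varsigma)\to\Psi(\tau)\qquad\text{locally uniformly in }\tau. \tag{20}$$

Under the hypotheses, $\varsigma$ has order $\sqrt p$, while $m$ and $1/h$ have order $p$. So $t=h(m+\tau\varsigma)$ is bounded away from zero. Theorem 2.3 gives $\lambda/\lambda_0=(\Lambda/h)(1+O(1/p))$. Equations (18) and (20) complete the proof. ∎

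*Proof of Theorem 2.1.* Define
$$H_1=k_0*k_1^{*(p-1)},\qquad M_p=\sup_{u>0}\Big(-\frac{H_1'(u)}{H_1(u)}\Big).$$
We first show that
$$\sqrt p\,M_p\to c_*. \tag{21}$$
Take $A=\operatorname{diag}(1,\kappa_0,\dots,\kappa_0)$ with a fixed $\kappa_0>1$, and let $\nu=1-1/\kappa_0$. Then $H(u)$ is proportional to $H_1(\nu u)$, and $\varsigma=\nu^{-1}\sqrt{(p-1)/2}$. In view of (20), only large $|\tau|$ needs attention.

For $\tau\le-1$ we have $H'(m+\tau\varsigma)\ge0$, because the standardized gamma density $f_p$ is nondecreasing on $(-\infty,-1]$.

For $\tau>0$ use the gain that corresponds to $u=m+\tau\varsigma$ in (18). The eigenvalues of $W$ satisfy $w_j\le h/\nu_j$ for $j\ge2$, so
$$\sigma\ge q\ge2t-2hm=2h\tau\varsigma .$$
Since $z<h$, Lemma 4.1 gives $h/\Lambda\ge1-Ch/\sigma$. The left side of (20) is therefore at most $C/\tau$.

These bounds pass to $\Psi$. Also $\Psi$ is positive somewhere, since $N>0$ and $N(\tau)\to0$ as $\tau\to\infty$. Thus $\Psi$ attains a positive maximum, and (21) follows.

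*Part (i).* Let $A$ be arbitrary and put $\bar\nu=1-1/\kappa$. If $\kappa=1$, then $H$ is increasing and $\Lambda\le h$. Otherwise, for $0\le\nu\le\bar\nu$, consider
$$\Big(\frac{\zeta+\bar\nu}{\zeta+\nu}\Big)^{1/2}=\Big(1-\frac{\bar\nu-\nu}{\zeta+\bar\nu}\Big)^{-1/2},\qquad\zeta>0.$$
This is a power series in $(\zeta+\bar\nu)^{-1}$ with nonnegative coefficients. It is therefore the Laplace transform of a positive measure on $[0,\infty)$. By (19), $H$ is the convolution of $H_1(\bar\nu\,\cdot)$ with such a measure.

The function $e^{\bar\nu M_pu}H_1(\bar\nu u)$ is nondecreasing on $\mathbb R$. Hence so is $e^{\bar\nu M_pu}H(u)$. By (18), $h/\Lambda\ge1-\bar\nu M_p$. For large $p$ this gives
$$\frac\Lambda h\le1+\frac{c_p\bar\nu}{\sqrt p},\qquad c_p=\frac{\sqrt p\,M_p}{1-M_p}\to c_* .$$
Since $|\lambda_0|\ge h$, Theorem 2.3 yields (1).

*Part (ii), upper bound.* Put $t_0=1/(16\kappa_0)$. As $\rho\ge p/\kappa_0$, the gains with $t\ge t_0$ are covered by (1).

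Suppose $t<t_0$, negative values included. The variable $Y=\Delta^TA\Delta/\operatorname{tr}A$ has mean 1 and variance at most $2/\rho$. Bonami's inequality gives $P(Y<1-t_0)=O(\rho^{-3})$, with a constant depending on $\kappa_0$. On the complementary event $a\Delta^TA\Delta-1\ge1-4t_0$, so $\ell\le8t_0$. By Condition 2.1,
$$\mathrm E\ell\le8t_0+O(\rho^{-1/2}).$$
The $p$-th power of the norm of a matrix bounds the modulus of its determinant, so $-\lambda\le\mathrm E\ell/p$. Moreover $|\lambda_0|\ge a\alpha_1\ge1/(p\kappa_0)$. For these gains the speed-up is therefore at most $1/2+o(1)$.

*Part (ii), the example.* Apply Theorem 2.2 to $A=\operatorname{diag}(1,\kappa_0,\dots,\kappa_0)$, with $\tau$ tending to a maximum point of $\Psi$. Here Condition 2.1 excludes only the gains with $|1-a\operatorname{tr}A|<e^{-\rho}$, so such a choice is possible. The speed-up is
$$1+\frac{\max\Psi+o(1)}{\varsigma}=1+\frac{c_*(1-1/\kappa_0)+o(1)}{\sqrt p}.\qquad∎$$

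## 6 Numerical values

The function $\Psi$ can be evaluated from the series
$$N(\tau)=2^{-3/4}e^{-\tau^2/2}\sum_{n\ge0}\Gamma\Big(\frac n2+\frac14\Big)\frac{(\sqrt2\,\tau)^n}{n!}.$$

| $\tau$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\Psi(\tau)$ | $-0.478$ | $0.107$ | $0.296$ | $0.215$ |

Numerically the maximum is about $0.2958$, near $\tau=1.99$, which gives $c_*\approx0.418$. The proofs do not use these values. In the setting of Theorem 2.2, SPSA is slower than the gradient method at the critical gain and faster slightly below it.

In the dimensions $p=20$ and $p=50$ simulated in [6], the leading term $c_*/\sqrt p$ is about 9% and 6%. We have not evaluated the constant $C$ in (1), so these figures are indications and not bounds.

For unbounded condition number, (1) still limits the speed-up to $1+(c_*+o(1))/\sqrt p$ whenever $t\rho/\sqrt p\to\infty$. We have not determined the best bound for Hessians of smaller effective rank.
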